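\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\Pro}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PM}{P_{\mathrm{M}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Discrepancy Analysis of\\ Shiraga's Randomized Diffusion Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible loads are placed on the $N$ vertices of a connected graph, and the task is to reduce the {\em discrepancy}, the gap between the heaviest and the lightest vertex.
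Shiraga (2018) gave a stateless randomized diffusion algorithm that never creates negative loads.
He showed that, after the usual spectral convergence time, its discrepancy is $\Order(\sqrt{d\log N})$ with high probability on $d$-regular graphs, and $\Order(\sqrt{d_{\max}\log N})$ on graphs of maximum degree $d_{\max}$ when it is run with the lazy Metropolis matrix.

This paper gives a short, self-contained proof of both bounds, with the same number of rounds and smaller constants.
One application of Hoeffding's lemma and an induction on time show that the deviation from continuous diffusion is sub-Gaussian in every direction.
This step holds for every doubly stochastic round matrix, with a parameter depending only on its smallest positive entry.
It uses no martingale inequality, local divergence, reversibility or laziness.
\end{abstract}

\section{Introduction}
We study the balancing of indivisible loads over a network.
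The network is a connected graph $G=(V,E)$ on $N\geq 2$ vertices, and $\X^{(t)}_v\in\mathbb{Z}_{\geq 0}$ is the number of loads at vertex $v$ after $t$ rounds.
The initial configuration $\X^{(0)}$ is arbitrary and fixed.
In one round of a {\em diffusion} algorithm, all vertices simultaneously split their loads among their neighbors and themselves.
The quality of a configuration $\xi\in\R^V$ is measured by its {\em discrepancy}
\[
\Disc(\xi):=\max_{u,w\in V}(\xi_u-\xi_w).
\]

\subsection{Previous works}
\noindent\textbf{Continuous loads: }
Divisible loads can follow a stochastic matrix $P$ exactly, so that the configuration at time $t$ is $\X^{(0)}P^t$.
For symmetric $P$, let $\lambda_2$ be the largest modulus of an eigenvalue of $P$ on the vectors orthogonal to the constants.
If $\lambda_2<1$, the discrepancy is bounded by a constant from time
\begin{equation}\label{def:T0}
T_0:=\frac{\log\bigl(4\,\Disc(\X^{(0)})N\bigr)}{1-\lambda_2}
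\end{equation}
onward (see \cite{RSW98} and Section~\ref{sec:continuous}).
Logarithms are natural, and we put $T_0:=0$ if $\Disc(\X^{(0)})=0$.

\smallskip
\noindent\textbf{Discrete loads: }
Indivisible loads force rounding, and the rounding errors may accumulate.
For $d$-regular graphs, Rabani, Sinclair and Wanka~\cite{RSW98} proved that deterministic rounding leaves discrepancy $\Order(d\log N/(1-\lambda_2))$ after $\Order(T_0)$ rounds.
Berenbrink et al.~\cite{BCFFS15} sent the excess loads to random neighbors, and Sauerwald and Sun~\cite{SS12} obtained the bound $\Order(d^2\sqrt{\log N})$ for that rule.
Berenbrink et al.~\cite{BKKMU15} reached $\Order(d)$ deterministically, and proved an $\Omega(d)$ lower bound for deterministic algorithms that are {\em stateless}, i.e., keep no record of earlier rounds.
Shiraga~\cite{Shi18} then obtained $\Order(\sqrt{d\log N})$ with a stateless randomized algorithm in which no vertex sends more than it holds.
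His theorem is the subject of this paper.

\smallskip
\noindent\textbf{On arbitrary graphs: }
The algorithm of \cite{Shi18} can follow any stochastic matrix.
With the lazy Metropolis matrix, for which a vertex needs only its own degree and those of its neighbors, the bound in \cite{Shi18} is $\Order(\sqrt{d_{\max}\log N})$, where $d_{\max}$ is the maximum degree.

\subsection{Related works}
\noindent\textbf{Quadratic potentials: }
Randomized rounding is usually analyzed through the local $2$-divergence~\cite{FS09}.
Sauerwald and Sun~\cite{SS12} bounded this quantity independently of $\lambda_2$ by charging it to the decrease of a quadratic potential.
One consequence is discrepancy $\Order(\sqrt{d\log N})$ for a diffusion algorithm that rounds the edges independently and may create negative loads.
We borrow their idea of letting a squared norm telescope.

\smallskip
\noindent\textbf{Matching algorithms: }
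For balancing along matchings, Berenbrink et al.~\cite[Lemma~5.2]{BEF25} extended that argument to a Hoeffding-type bound for all convex combinations of the loads.
Theorem~\ref{thm:main} below is a counterpart of their bound for diffusion.

\smallskip
\noindent\textbf{Other fields: }
The random choice made by a vertex in Shiraga's algorithm is known in particle filtering as stratified resampling (see \cite{DCM05}).
In online vector balancing, Alweiss, Liu and Sawhney~\cite{ALS20} maintain a comparison with a Gaussian by induction, with a contraction making room for the noise of each step.
Our induction has the same shape.

\subsection{This work}
\noindent\textbf{Motivation: }
The proof in \cite{Shi18}, the only one we know for this algorithm, has two stages.
The first exposes the destinations of the loads one at a time, computes the increments of the resulting Doob martingale through a sequence of lemmas, and applies the Azuma--Hoeffding inequality.
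The outcome is a bound in terms of the local $2$-divergence.
The second stage estimates that quantity using reversibility, a Dirichlet form, and the monotonicity of return probabilities of lazy chains.
We look for a direct route to the final bound.

\smallskip
\noindent\textbf{Results: }
We replace both stages by a single inequality about one round.
The main theorems of \cite{Shi18} follow under their original hypotheses.

\subsubsection{Result on regular graphs}
Let $G$ be $d$-regular, and list the neighbors of each $v$ as $v_0,\ldots,v_{d-1}$.

\smallskip
\noindent\textbf{Definition of Algorithm~1 (\cite{Shi18}): }
In each round, a vertex $v$ holding $x$ loads numbers them $0,\ldots,x-1$.
Load $k$ draws a uniform point of $[k/x,(k+1)/x)$, using fresh independent randomness.
It goes to $v_i$ if the point lies in $[i/(2d),(i+1)/(2d))$, and remains at $v$ if the point lies in $[1/2,1)$.

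\smallskip
The associated matrix, which determines $\lambda_2$ in \eqref{def:T0}, has entry $1/(2d)$ on each edge and $1/2$ on the diagonal.

\begin{theorem}[Regular graphs]\label{thm:reg}
On every connected $d$-regular graph, for every $\X^{(0)}$ and every integer $T\geq T_0$, Algorithm~1 satisfies
\[
\Pro\Bigl[\Disc(\X^{(T)})\leq 6\sqrt{d\log N}\Bigr]\geq 1-\frac1N .
\]
\end{theorem}
Theorem~1.1 of \cite{Shi18} is this statement with constant $18$ and probability $1-2/N$.

\subsubsection{General round matrices and the result on arbitrary graphs}
\noindent\textbf{Notations: }
A {\em round matrix} is a nonnegative matrix $P$ indexed by $V$ whose rows sum to $1$.
It is {\em doubly stochastic} if its columns also sum to $1$, and {\em lazy} if $P_{v,v}\geq 1/2$ for all $v$.
Let $N^P_v:=\{u\in V: P_{v,u}>0\}$.
For each $v$, cut $[0,1)$ into intervals $I_{v,u}=[a_{v,u},a_{v,u}+P_{v,u})$, $u\in N^P_v$, in any order.
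Configurations are row vectors and test vectors $f\in\R^V$ are column vectors, so $\xi f=\sum_v\xi_vf_v$.
We write $\|\cdot\|$ for the Euclidean norm and $e_w$ for the unit vector at $w$.

\smallskip
\noindent\textbf{Definition of Algorithm~2 (\cite{Shi18}): }
The loads draw their points as in Algorithm~1.
A load at $v$ goes to the vertex $u$ whose interval $I_{v,u}$ contains its point.

\smallskip
The {\em lazy Metropolis matrix} $\PM$ has entry $1/(2\max\{d_v,d_u\})$ on each edge $\{v,u\}$, where $d_v$ is the degree of $v$.
The remaining mass of each row is on the diagonal.

\begin{theorem}[Arbitrary graphs]\label{thm:gen}
On every connected graph, for every $\X^{(0)}$ and every integer $T\geq T_0$, Algorithm~2 with $P=\PM$ satisfies
\[
\Pro\Bigl[\Disc(\X^{(T)})\leq 6\sqrt{d_{\max}\log N}\Bigr]\geq 1-\frac1N .
\]
\end{theorem}
Theorem~1.2 of \cite{Shi18} is this statement with constant $16$ and probability $1-2/N$.

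\subsubsection{Idea of the proof and technical contribution}
Both theorems come from the following bound on the deviation
\[
\Z^{(t)}:=\X^{(t)}-\X^{(0)}P^t .
\]

\begin{theorem}[Sub-Gaussian deviation from continuous diffusion]\label{thm:main}
Let $P$ be doubly stochastic, with all positive entries at least $p>0$.
For every $\X^{(0)}$, every integer $t\geq 0$ and every $f\in\R^V$, Algorithm~2 satisfies
\[
\E\bigl[\exp(\Z^{(t)}f)\bigr]\leq \exp\left(\frac{\|f\|^2}{2p}\right).
\]
\end{theorem}

Going back one round replaces $f$ by $Pf$, at a cost caused by the random moves.
Since a vertex $v$ distributes a fixed number of loads, adding a constant to $f$ does not change its share of the cost.
We may therefore measure $f$ around $v$ from any center we like.
The center $f_v$, used in \cite{Shi18}, leads to the local $2$-divergence.
Our contribution is to use the local mean $(Pf)_v$ instead.
The cost is then bounded by a sum of variances, which equals $(\|f\|^2-\|Pf\|^2)/(2p)$.
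This is exactly what the induction can afford.

The proof of Theorems~\ref{thm:reg} and~\ref{thm:gen} consists of Sections~\ref{sec:continuous}, \ref{sec:main} and~\ref{sec:final}, together with two textbook inequalities proved in Appendix~\ref{sec:concentration}.
It does not involve the local $2$-divergence.
For completeness, Section~\ref{sec:local2} shows that the same method also recovers the intermediate theorems of \cite{Shi18} about that quantity.

\begin{definition}[Local $2$-divergence, \cite{RSW98,FS09}]
For a round matrix $P$, define $\Psi_2(P)\in[0,\infty]$ by
\[
\Psi_2(P)^2:=\max_{w\in V}\sum_{t=0}^{\infty}\sum_{v\in V}\sum_{u\in N^P_v}\bigl(P^t_{u,w}-P^t_{v,w}\bigr)^2 .
\]
\end{definition}

\begin{theorem}[Bounds involving the local $2$-divergence]\label{thm:local2}
Run Algorithm~2 with any round matrix $P$ from any $\X^{(0)}$, and let $T\geq0$ be an integer.
\begin{enumerate}
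\item[(i)] With probability at least $1-2/N$, we have $\max_w|\Z^{(T)}_w|\leq 2\Psi_2(P)\sqrt{\log N}$.
\item[(ii)] If $P$ is symmetric, $\lambda_2<1$ and $T\geq T_0$, then $\Disc(\X^{(T)})\leq 5\Psi_2(P)\sqrt{\log N}$ with probability at least $1-2/N$.
\item[(iii)] If $P$ is lazy and has a positive stationary distribution $\pi$, then
\[
\Psi_2(P)^2\leq \frac{2\max_w\pi_w}{m},\qquad\text{where } m:=\min_{v\in V,\,u\in N^P_v}\pi_vP_{v,u}.
\]
\end{enumerate}
\end{theorem}
Parts (i) and (ii) are Theorems~1.3 and~5.1 of \cite{Shi18}, where the constants are $4$ and $9$.
Part (iii) is Theorem~1.5 there, without its assumption of reversibility.

\section{Continuous diffusion}\label{sec:continuous}
We need one standard fact about the continuous process.

\begin{proposition}[Discrepancy of continuous diffusion, cf.\ \cite{RSW98}]\label{prop:cont}
If $P$ is a symmetric round matrix with $\lambda_2<1$, then $\Disc(\X^{(0)}P^T)\leq 1/4$ for every integer $T\geq T_0$.
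\end{proposition}
\begin{proof}
Subtract the average load from each entry of $\X^{(0)}$ to obtain $y$.
Then $y$ is orthogonal to the constants and $\|y\|\leq\sqrt N\,\Disc(\X^{(0)})$.
Since $P$ fixes constant vectors,
\[
\Disc(\X^{(0)}P^T)=\Disc(yP^T)\leq\sqrt2\,\|yP^T\|\leq\sqrt2\,e^{-(1-\lambda_2)T}\|y\|\leq\frac{\sqrt{2N}}{4N}\leq\frac14 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{The effect of one round}
However many loads a vertex holds, at most two of them go to a given neighbor with probability strictly between $0$ and $1$.
This observation is from the proof of \cite[Lemma~3.6]{Shi18}.
We reprove it and combine it with Hoeffding's lemma.

\begin{lemma}[One round]\label{lemm:round}
For every round matrix $P$, every $t\geq0$ and all $f,c\in\R^V$,
\[
\E\bigl[\exp(\Z^{(t+1)}f)\bigr]\leq
\exp\Biggl(\frac12\sum_{v\in V}\sum_{u\in N^P_v}(f_u-c_v)^2\Biggr)\,
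\E\bigl[\exp(\Z^{(t)}Pf)\bigr].
\]
\end{lemma}
\begin{proof}
Condition on $\X^{(t)}$, and let $\D(v,k)$ be the destination of load $k$ of vertex $v$.
Then $\X^{(t+1)}f=\sum_{v,k}f_{\D(v,k)}$ is a sum of independent terms.
We compute their total mean and bound their ranges.

Fix $v$ with $x:=\X^{(t)}_v\geq1$, and let $C_k:=[k/x,(k+1)/x)$ for $0\leq k<x$.
These cells partition $[0,1)$, so
\begin{equation}\label{eq:mean}
\sum_k\E\bigl[f_{\D(v,k)}\mid\X^{(t)}\bigr]=\sum_{u\in N^P_v}f_u\sum_k x\,|C_k\cap I_{v,u}|=x\,(Pf)_v .
\end{equation}
Let $S_k:=\{u\in N^P_v: C_k\cap I_{v,u}\neq\emptyset\}$ be the set of possible destinations of load $k$, and let $R_k:=\max_{u\in S_k}f_u-\min_{u\in S_k}f_u$.
If $|S_k|=1$, then $R_k=0$.
If $|S_k|\geq2$, the inequality $(\alpha-\beta)^2\leq2\alpha^2+2\beta^2$ gives
$R_k^2\leq2\sum_{u\in S_k}(f_u-c_v)^2$.
In the latter case, for each $u\in S_k$ the cell $C_k$ meets $I_{v,u}$ without lying inside it, and so contains one of its two endpoints.
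The cells are disjoint, so for a given $u$ this happens for at most two values of $k$.
Hence
\begin{equation}\label{eq:range}
\sum_kR_k^2\leq4\sum_{u\in N^P_v}(f_u-c_v)^2 .
\end{equation}
Apply Hoeffding's lemma (Lemma~\ref{lemm:conc}(a)) to each term $f_{\D(v,k)}$.
By independence, \eqref{eq:mean} and \eqref{eq:range},
\[
\E\bigl[\exp(\X^{(t+1)}f)\mid\X^{(t)}\bigr]\leq
\exp\Biggl(\X^{(t)}Pf+\frac12\sum_{v\in V}\sum_{u\in N^P_v}(f_u-c_v)^2\Biggr).
\]
Multiply by $\exp(-\X^{(0)}P^{t+1}f)$ and take expectations.
\end{proof}

\subsection{The induction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $t$, for all $f$ at once.
The case $t=0$ holds since $\Z^{(0)}=0$.
The rows and the columns of $P$ sum to $1$, so
\begin{equation}\label{eq:var}
\sum_{v,u}P_{v,u}\bigl(f_u-(Pf)_v\bigr)^2
=\sum_{v,u}P_{v,u}f_u^2-\sum_v(Pf)_v^2
=\|f\|^2-\|Pf\|^2 .
\end{equation}
Take $c=Pf$ in Lemma~\ref{lemm:round}, and note that $1\leq P_{v,u}/p$ for $u\in N^P_v$.
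By \eqref{eq:var} and the induction hypothesis for the vector $Pf$,
\[
\E\bigl[\exp(\Z^{(t+1)}f)\bigr]
\leq\exp\left(\frac{\|f\|^2-\|Pf\|^2}{2p}\right)\exp\left(\frac{\|Pf\|^2}{2p}\right)
=\exp\left(\frac{\|f\|^2}{2p}\right).\qedhere
\]
\end{proof}

\section{Bounds involving the local 2-divergence}\label{sec:local2}
This section is not used for Theorems~\ref{thm:reg} and~\ref{thm:gen}.

\begin{proof}[Proof of Theorem~\ref{thm:local2}]
(i) We may assume $\Psi_2(P)<\infty$.
Fix $w\in V$ and $s\in\R$.
Apply Lemma~\ref{lemm:round} with $c=f=sP^je_w$ and $t=T-1-j$, for $j=0,\ldots,T-1$ in turn.
This gives $\E[\exp(s\Z^{(T)}_w)]\leq\exp(s^2\Psi_2(P)^2/2)$.
By Lemma~\ref{lemm:conc}(b), each of the $2N$ variables $\pm\Z^{(T)}_w$ exceeds $2\Psi_2(P)\sqrt{\log N}$ with probability at most $N^{-2}$.
Take a union bound.

(ii) By (i) and Proposition~\ref{prop:cont}, $\Disc(\X^{(T)})\leq4\Psi_2(P)\sqrt{\log N}+1/4$ with probability at least $1-2/N$.
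As $P$ is not the identity, the term $t=0$ of the definition shows that $\Psi_2(P)\geq1$.
Thus $1/4\leq\Psi_2(P)\sqrt{\log N}$.

(iii) Write the variance of $f$ under row $v$ of $P$ as a sum over unordered pairs, and keep only the pairs containing $v$.
Since $P_{v,v}\geq1/2$,
\[
\sum_uP_{v,u}f_u^2-(Pf)_v^2=\sum_{\{u,u'\}}P_{v,u}P_{v,u'}(f_u-f_{u'})^2\geq\frac12\sum_uP_{v,u}(f_u-f_v)^2 .
\]
Multiply by $\pi_v$, sum over $v$, and use $\pi P=\pi$.
With $\|f\|_\pi^2:=\sum_v\pi_vf_v^2$, the result is
\[
\|f\|_\pi^2-\|Pf\|_\pi^2\geq\frac m2\sum_{v\in V}\sum_{u\in N^P_v}(f_u-f_v)^2 .
\]
Sum this over $f=P^te_w$, $t\geq0$.
The left-hand sides telescope to at most $\|e_w\|_\pi^2=\pi_w$.
\end{proof}

\section{The discrepancy for symmetric round matrices}\label{sec:final}
It remains to apply Theorem~\ref{thm:main} to the difference between two vertices.

\begin{theorem}[Symmetric matrices]\label{thm:sym}
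Let $P$ be a symmetric round matrix with $\lambda_2<1$ and all positive entries at least $p>0$.
For every $\X^{(0)}$ and every integer $T\geq T_0$, Algorithm~2 satisfies
\[
\Pro\left[\Disc(\X^{(T)})\leq\sqrt{\frac{12\log N}{p}}+\frac14\right]\geq1-\frac1N .
\]
\end{theorem}
\begin{proof}
A symmetric round matrix is doubly stochastic.
For $u\neq w$ and $s>0$, Theorem~\ref{thm:main} with $f=s(e_u-e_w)$ gives $\E[\exp(s(\Z^{(T)}_u-\Z^{(T)}_w))]\leq\exp(s^2/p)$.
Lemma~\ref{lemm:conc}(b) with $\sigma^2=2/p$ and $a=3\log N$ then gives
\[
\Pro\Bigl[\Z^{(T)}_u-\Z^{(T)}_w>\sqrt{12(\log N)/p}\Bigr]\leq N^{-3}.
\]
There are fewer than $N^2$ ordered pairs $(u,w)$, so $\Disc(\Z^{(T)})\leq\sqrt{12(\log N)/p}$ with probability at least $1-1/N$.
Finally, $\Disc(\X^{(T)})\leq\Disc(\Z^{(T)})+1/4$ by Proposition~\ref{prop:cont}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:reg} and~\ref{thm:gen}]
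The matrix $\PM$ is symmetric and lazy, so its eigenvalues lie in $[0,1]$.
Hence $\lambda_2$ is its second largest eigenvalue, and $\lambda_2<1$ because $G$ is connected.
Its positive entries are at least $p=1/(2d_{\max})$.
Theorem~\ref{thm:sym} now gives Theorem~\ref{thm:gen}, since
\[
\sqrt{24\,d_{\max}\log N}+\frac14\leq6\sqrt{d_{\max}\log N}\qquad(N\geq2).
\]
On a $d$-regular graph, Algorithm~1 is Algorithm~2 for $\PM$ with the interval $I_{v,v}$ placed last.
So Theorem~\ref{thm:reg} is a special case.
\end{proof}

Theorem~\ref{thm:sym} does not assume laziness.
For example, on a connected $d$-regular graph it also gives discrepancy $\Order(\sqrt{d\log N})$ for the matrix with entry $1/(d+1)$ on each edge and on the diagonal, with $T_0$ computed for that matrix.

\appendix
\section{Concentration inequalities}\label{sec:concentration}
\begin{lemma}[Hoeffding's lemma and the Chernoff bound, cf.\ \cite{Hoe63}]\label{lemm:conc}
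Let $Y$ be a real random variable taking finitely many values.
\begin{enumerate}
\item[(a)] If $Y$ lies in an interval of length $R$, then $\E[e^Y]\leq\exp(\E[Y]+R^2/8)$.
\item[(b)] If $\sigma\geq0$ and $\E[e^{sY}]\leq\exp(s^2\sigma^2/2)$ for all $s>0$, then $\Pro[Y>\sigma\sqrt{2a}]\leq e^{-a}$ for all $a>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\varphi(s):=\log\E[e^{sY}]$ has $\varphi(0)=0$ and $\varphi'(0)=\E[Y]$.
Its second derivative is the variance of $Y$ under the law reweighted by $e^{sY}$.
This variance is at most $R^2/4$, because $Y$ is within $R/2$ of the midpoint of the interval.
Taylor's theorem gives $\varphi(1)\leq\E[Y]+R^2/8$.

(b) If $\sigma>0$, apply Markov's inequality to $e^{sY}$ with $s=\sqrt{2a}/\sigma$.
If $\sigma=0$, letting $s\to\infty$ shows that $\Pro[Y>0]=0$.
\end{proof}

\end{document}
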